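# Enclosures of the Minimum of a Multivariate Function with Order-Optimal Worst-Case Gain over Admissible Simplexes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the partial derivatives of a function on a box of $\mathbb R^n$ be enclosed in intervals containing $0$ in their interiors. The admissible simplex of Messine and Lagouanelle bounds the minimum from below using $n+1$ function values. Its worst-case error equals that of Baumann's form, which uses one. We show that, for every such box and enclosure, at most $n+1$ other points give a closed-form lower bound with strictly smaller worst-case error. More generally, for every $N\ge2$, we determine up to absolute constant factors the largest reduction of this error that a deterministic method with $N$ evaluations can achieve, adaptive or not. No relation is assumed between $N$, $n$, the widths and the asymmetries of the intervals.

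**Key Words:** Global optimization, Interval arithmetic, Admissible simplex, Baumann form, Worst-case error, Discrepancy.

## 1 Introduction

Interval Branch and Bound algorithms need lower bounds of
$$f_{\min}=\min_{x\in X}f(x),\qquad X=\prod_{i=1}^n[x_i^L,x_i^U],\quad x_i^L<x_i^U.$$
We suppose that $f$ is differentiable and that its gradient on $X$ lies in a known box $G=\prod_i[g_i^L,g_i^U]$. As in [9], we assume $g_i^L<0<g_i^U$, since the monotonicity test removes the other variables. Put
$$w_i=(x_i^U-x_i^L)(g_i^U-g_i^L),\quad p_i=\frac{\min\{-g_i^L,g_i^U\}}{g_i^U-g_i^L},\quad a_i=p_iw_i,\quad P=\sum_i a_i(1-p_i).$$

A *method* is a deterministic rule which knows $X$ and $G$, evaluates $f$ at successively chosen points of $X$, and returns a number $z\le f_{\min}$. Its *error* is the supremum of $f_{\min}-z$ over all the functions above. Let $E_N$ be the infimum of the errors of methods using at most $N$ evaluations.

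Baumann's form [2] uses one evaluation and has error $P$. The main theorem of Messine and Lagouanelle [9, Theorem 4] constructs an admissible simplex, a set of $n+1$ vertices of $X$ which gives a lower bound in closed form. Hansen, Lagouanelle and Messine [3] proved that this simplex contains the Baumann center. It follows that its error is also $P$ (section 2). For one variable, the kite form [14] combines both constructions. Sukharev [12] related minimax errors of this type to optimal coverings, which leaves the covering problem to be solved.

We prove that, for all such $X$ and $G$ and all $N\ge2$,
$$2^{-25}\,\Phi_N\le P-E_N\le K\,\Phi_N.$$
Here $K$ is an absolute constant, and $\Phi_N>0$ is defined by elementary inequalities on the numbers $a_i$ and $w_i$. With the budget of [9] we have $\Phi_{n+1}\ge\|a\|_2/2$. Thus the guarantee of the admissible simplex can always be improved with no more evaluations, and we find the order of the best improvement. The comparison concerns the worst case: for a particular function the admissible simplex may give the better bound.

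The covering problem reduces to a one-sided discrepancy problem. For equal $w_i$ and all $p_i=1/2$, this is the setting of Spencer's theorem [11], whose connection with coverings of the discrete cube is known; see [4]. Here the weights and the asymmetries are arbitrary, and both affect the order of the answer.

Section 2 gives the reduction. The enclosures are constructed in section 3, and their optimality is proved in section 4. Section 5 works out an example.

## 2 Underestimating cones

After scaling and reflecting coordinates, we may assume
$$X=[0,1]^n,\qquad G=\prod_i[-w_ip_i,\;w_i(1-p_i)],\qquad 0<p_i\le\tfrac12.$$
The Baumann center is then $p$. For $c,x\in X$, the mean value theorem gives
$$f(x)\ge f(c)-d(c,x),\qquad d(c,x)=\sum_iw_i\max\{p_i(x_i-c_i),\,(1-p_i)(c_i-x_i)\}.\tag{1}$$
When $c$ is a vertex, this is the affine underestimation of [9]. For a finite nonempty set $C\subset X$, let
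$$R(C)=\max_{x\in X}\min_{c\in C}d(c,x).$$
The first lemma is the classical argument of [12], adapted to the nonsymmetric distance $d$.

**Lemma 1.** *The number $\min_{c\in C}f(c)-R(C)$ lies in $[f_{\min}-R(C),f_{\min}]$. Conversely, a method which evaluates the zero function on the set $C$ has error at least $R(C)$. Hence $E_N=\min_{|C|\le N}R(C)$.*

*Proof.* The first assertion follows from (1). For the second, take $\zeta>0$ and define on $\mathbb R^n$
$$g(x)=\min\{0,\ \zeta-\min_{c\in C}d(c,x)\}.$$
The triangle inequality for $d$ gives $g(x')\ge g(x)-d(x,x')$. Convolution with a smooth probability density preserves this inequality, so it produces a smooth function with gradient in $G$. If the density is supported close enough to the origin, this function vanishes near $C$ and its minimum on $X$ is at most $2\zeta-R(C)$. The method cannot distinguish it from zero. Its output for the zero function is therefore at most $2\zeta-R(C)$. Let $\zeta\to0$. The minimum over $C$ exists by compactness. ∎

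We can now assess the earlier forms. We have $R(\{p\})=P$. Every vertex $s$ satisfies $d(s,\mathbf 1-p)=P$, so a method using only vertices has error at least $P$, even if it uses all $2^n$ of them.

For the simplex $s^0,\dots,s^n$ of [9], the point $p$ is a convex combination $\sum_k\lambda_ks^k$ by [3]. This gives $\sum_k\lambda_kd(s^k,x)=P$ for all $x\in X$. Averaging the equations $z^*=f(s^k)-d(s^k,x^*)$ which define the bound of [9], we obtain
$$z^*=\sum_k\lambda_kf(s^k)-P.$$
The error of this bound is thus exactly $P$.

To go below $P$, define
$$\gamma(c,y)=\sum_iw_i(c_i-p_i)(p_i-y_i),\qquad \Delta(C)=\min_{y\in\{0,1\}^n}\max_{c\in C}\gamma(c,y).$$

**Lemma 2.** *We have $R(C)\ge P-\Delta(C)$. Moreover, the set $C'=\{(p+c)/2:c\in C\}$ satisfies $R(C')\le P-\Delta(C)/2$.*

*Proof.* Checking $y_i=0$ and $y_i=1$ shows that $d(c,\mathbf 1-y)=P-\gamma(c,y)$ for every vertex $y$. This gives the first inequality.

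Given $x\in X$, put $y_i=0$ if $x_i\ge1/2$ and $y_i=1$ otherwise. Every $c'\in C'$ satisfies $p_i/2\le c_i'\le(1+p_i)/2$. If $x_i\ge1/2$, then
$$(1-p_i)(c_i'-x_i)\le p_i(1-p_i)/2\le p_i(1-c_i'),\qquad p_i(x_i-c_i')\le p_i(1-c_i').$$
If $x_i<1/2$, then
$$p_i(x_i-c_i')\le p_i(1-p_i)/2\le(1-p_i)c_i',\qquad (1-p_i)(c_i'-x_i)\le(1-p_i)c_i'.$$
Hence $d(c',x)\le d(c',\mathbf 1-y)=P-\gamma(c,y)/2$ for $c'=(p+c)/2$. ∎

## 3 Enclosure of the global minimum with $N$ evaluations

Fix $N\ge2$. For $t>0$, put
$$m_i=\frac t{a_i}+\frac{t^2}{a_iw_i}.$$
The *level* $r_i$ of coordinate $i$ is the largest $r\in\{1,2,4,8,\dots\}$ such that $e^{r-1}m_i\le N$. If $m_i>N$, we set $r_i=0$.

**Definition 3.** The number $t>0$ is *blocking* if there is a set $F$ of coordinates of positive level such that
$$r_iw_i\le t\quad(i\in F),\qquad r\sum_{i\in F,\ r_i=r}a_iw_i\le t^2\quad(r=1,2,4,\dots),\tag{2}$$
$$\sum_{i\notin F}\min\{ta_i,\ r_ia_i^2\}\le t^2.\tag{3}$$
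We denote by $\Phi_N$ the infimum of the blocking numbers.

**Property 1.** *We have $\max_ia_i\le\Phi_N\le\sum_ia_i$. If also $N\ge n$, every blocking number exceeds $\|a\|_2/2$.*

*Proof.* The number $\sum_i a_i$ is blocking with $F=\emptyset$. If $t<a_i$ for some $i$, then $m_i<3/2$ and $r_i\ge1$. Condition (2) excludes $i$ from $F$, and (3) fails.

Now let $N\ge n$ and let $t$ be blocking, so that all $a_i\le t$. A coordinate of level $0$ satisfies $N<m_i\le3t^2/(2a_i^2)$. These coordinates contribute at most $3t^2/2$ to $\|a\|_2^2$. Those of $F$ contribute at most $t^2$, by (2) and $a_i\le w_i/2$. The others contribute at most $t^2$, by (3). So $\|a\|_2^2\le7t^2/2$. ∎

**Theorem 4.** *There is an absolute constant $K$ such that the following holds for all $n\ge1$, all $N\ge2$, and all $X$ and $G$ as in section 1.*

*(i) There is a set $C'\subset X$ of at most $N$ points, independent of $f$, such that*
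$$z=\min_{c\in C'}f(c)-P+2^{-25}\Phi_N$$
*satisfies $0\le f_{\min}-z\le P-2^{-25}\Phi_N$ for every differentiable $f$ with gradient in $G$.*

*(ii) Every method using at most $N$ evaluations has error at least $P-K\Phi_N$.*

By Lemmas 1 and 2, part (i) follows from Theorem 6 below on letting $t$ increase to $\Phi_N$. Part (ii) follows from Theorem 8.

### 3.1 Hadamard sets

We begin with a simple construction for $N=n+1$, based on the classical use of Hadamard matrices in discrepancy theory. Order the coordinates by decreasing $p_ia_i$. Let $m$ be the largest power of two with $2m\le n+1$, and let $(h_{ki})$ be a Hadamard matrix of order $m$. Let $C$ consist of the $2m$ points
$$c_i=p_i(1\pm h_{ki})\quad(i\le m),\qquad c_i=p_i\quad(i>m),$$
where $1\le k\le m$ and the sign is the same for all $i$.

Then $\gamma(c,y)=\pm\sum_{i\le m}h_{ki}a_i(p_i-y_i)$. Orthogonality, $|p_i-y_i|\ge p_i$ and $m>n/4$ give $\Delta(C)\ge\frac12(\sum_{i\le n}p_i^2a_i^2)^{1/2}$. Therefore
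$$E_{n+1}\le P-\frac14\Big(\sum_ip_i^2a_i^2\Big)^{1/2}.\tag{4}$$

For a symmetric gradient enclosure, the gain in (4) is $\|a\|_2/8$. It degenerates when the $p_i$ are small, and a different construction is then needed.

### 3.2 Construction in the general case

We use a standard form of Kashin's embedding theorem [5].

**Lemma 5.** *For every $m\ge1$ there are vectors $s^1,\dots,s^{400m}\in\{-1,1\}^m$ such that, for all $u\in\mathbb R^m$, the mean of $|\langle s^k,u\rangle|$ over $k$ is at least $\|u\|_2/2$.*

*Proof.* Take independent uniform sign vectors. For a unit vector $u$, Khintchine's inequality [13] gives $\mathbb E|\langle s^k,u\rangle|\ge1/\sqrt2$. By symmetrization and contraction [6, Lemma 6.3 and Theorem 4.12], with $M=400m$,
$$\mathbb E\sup_{\|u\|_2=1}\Big|\frac1M\sum_k|\langle s^k,u\rangle|-\mathbb E|\langle s^1,u\rangle|\Big|\le\frac4M\,\mathbb E\Big\|\sum_ks^k\Big\|_2\le\frac15.$$
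Finally, $1/\sqrt2-1/5>1/2$. ∎

**Theorem 6.** *If $t>0$ is not blocking, there is a set $C\subset X$ with $|C|\le N$ and $\Delta(C)\ge2^{-24}t$.*

*Proof.* Dividing all $w_i$ by $t$, we may assume $t=1$. Put
$$\varepsilon=2^{-8},\qquad\delta=2^{-15},\qquad\eta=2^{-21},\qquad L=1+\ln N.$$
The *mass* of a set $I$ of coordinates is $\mu(I)=\sum_{i\in I}r_ia_i^2$. Whenever we define a point $c$, its unspecified coordinates are $c_i=p_i$. They contribute nothing to $\gamma$.

*Step 1: large coordinates.* Let $H=\{i:a_i\ge\eta/L\}$, and suppose $\sum_Ha_i\ge\eta$. Choose $H'\subset H$ with $\min\{|H|,\lfloor\log_2N\rfloor\}$ elements. Since $\lfloor\log_2N\rfloor\ge L/3$, we have $\sum_{H'}a_i\ge\eta/3$.

Let $C$ consist of all zero-one patterns on $H'$. For any $y$, the pattern $c_i=1-y_i$ gives
$$\gamma(c,y)=\sum_{H'}a_i(1-p_i)\ge\eta/6\ge2^{-24}.$$

We may therefore assume $\sum_Ha_i<\eta$. Then all $a_i<\eta$, so $m_i>1$ and $r_i\le L$. Call a coordinate $i\notin H$ of positive level *coarse* if $r_iw_i>\varepsilon$, and *fine* otherwise. In both cases,
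$$2^{r_i}\le2e^{r_i-1}\le2N\min\{a_i,\ a_iw_i\}.\tag{5}$$

*Step 2: coarse coordinates.* Suppose that their total mass is at least $1/4$. Each has mass at most $\eta^2\le\delta^2$, so some set $I$ of them satisfies $\delta^2\le\mu(I)\le2\delta^2$. Then
$$\sum_Ia_ip_i=\sum_Ia_i^2/w_i\le2\delta^2/\varepsilon=\delta/64.\tag{6}$$

Divide $I$ into classes on which $r_i=r$ and $\alpha\le a_i<2\alpha$, where $\alpha$ is an integer power of two. Since $r\alpha\le\eta$, the integer $\ell=\lceil\delta/(r\alpha)\rceil$ satisfies $\delta\le\ell r\alpha\le2\delta$.

In each class form as many disjoint *packets* as possible, each made of $r$ disjoint *blocks* of $\ell$ coordinates. A packet $S$ satisfies
$$\delta r\alpha\le\mu(S)\le8\delta r\alpha.$$
The unused coordinates of a class have mass at most $8\delta r\alpha$. Summing over powers of two $r\le L$ and $\alpha\le\eta/L$ bounds the unused mass by $32\delta\eta=\delta^2/2$. So the packets have total mass at least $\delta^2/2$.

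For each packet and each union of its blocks, put in $C$ the point equal to $1$ on this union. Add the point $c^0$ equal to $0$ on $I$. By (5), a packet $S$ supplies $2^r\le4N\alpha\le4N\mu(S)/\delta$ points. Hence $|C|\le8\delta N+1\le N$.

Let $y$ be a vertex. If $y$ vanishes on at least half of the blocks of some packet, their union gives $\gamma\ge r\ell\alpha/4\ge\delta/4$. Otherwise every packet satisfies
$$\sum_Sa_iy_i\ge r\alpha/2\ge\mu(S)/(16\delta).$$
Then (6) gives $\gamma(c^0,y)=\sum_Ia_i(y_i-p_i)\ge\delta/32-\delta/64$. In both cases the required bound holds.

*Step 3: grouping the fine coordinates.* We may now assume that the coarse coordinates have mass less than $1/4$. Divide the fine coordinates into classes on which
$$r_i=r,\qquad\beta\le w_i<2\beta,\qquad\pi\le p_i<2\pi,$$
where $\beta\le\varepsilon/r$ and $\pi\le1/2$ are integer powers of two.

Cut each class greedily into blocks $B$ with $1/4\le\sum_Bp_i\le3/4$ and a remainder with $\sum p_i<1/4$. Grouping columns to keep this sum away from the integers is a device also used in [8]. A remainder has mass at most $2r\beta^2\pi$. Summing over $\pi$, $\beta$ and $r$, all the remainders have mass at most $6\varepsilon^2$.

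Write $\beta_B,\pi_B$ for the parameters of a block of level $r$. Using (5) for the last inequality, we have
$$\sum_Ba_iw_i\le3\beta_B^2,\qquad\mu(B)\le6r\pi_B\beta_B^2,\qquad2^r\le16N\pi_B\beta_B^2.\tag{7}$$

For each $r$, list the blocks of level $r$ by nonincreasing $\pi_B$. Cut the list into consecutive *parts*, closing a part as soon as its sum of $\beta_B^2$ reaches $\varepsilon^2/r^2$. Group the parts, $r$ at a time and in order, into *complete packets*. Whatever is left at the end of the list forms one incomplete packet. Since $\beta_B^2\le\varepsilon^2/r^2$, every packet $S$ satisfies
$$\sum_{B\in S}\beta_B^2\le2\varepsilon^2/r.\tag{8}$$
Let $\pi_S$ be the smallest $\pi_B$ in $S$.

Let $F$ be the union of the first packets of all the levels. By (7) and (8), it satisfies (2). Since $1$ is not blocking, (3) fails. The set $H$, the coarse coordinates and the remainders contribute at most $\eta+1/4+6\varepsilon^2<1/2$ to the sum in (3). Thus the packets which are not first have total mass greater than $1/2$.

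Each of these packets immediately follows a complete packet $S$, and has mass at most $12\varepsilon^2\pi_S$. So the sum of $\pi_S$ over complete packets exceeds $1$. Select complete packets level by level, in the order of the lists, until the selected family $\mathcal S$ satisfies
$$1\le\sum_{S\in\mathcal S}\pi_S\le3/2.$$
Bound $\pi_B$ by $1/2$ in a first packet, and by $\pi_S$ in the packet following $S$. Then (8) gives
$$\sum_{S\in\mathcal S}\sum_{B\in S}\pi_B\beta_B^2\le2\varepsilon^2\Big(\sum_r\frac1{2r}+\frac32\Big)\le5\varepsilon^2.\tag{9}$$

*Step 4: the points for the fine coordinates.* For a packet $S\in\mathcal S$ of level $r$, take the vectors of Lemma 5, with entries indexed by the blocks of $S$. Multiply each of them by all $2^r$ sign patterns which are constant on each part. For each resulting sign vector $s$, put in $C$ the point
$$c_i=p_i+\frac{\beta_B}{w_i}\,\frac{1+s_B}4\qquad(i\in B\in S).$$
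Add the single point
$$c_i^0=p_i-\pi_S\frac{\beta_B}{w_i}\qquad(i\in B\in S\in\mathcal S).$$
All these points belong to $X$. By (7) and (9),
$$|C|\le400\cdot16N\cdot5\varepsilon^2+1\le N/2+1\le N.$$

Given a vertex $y$, put
$$u_B=\beta_B\sum_{i\in B}(p_i-y_i),\qquad U_S=\sum_{B\in S}u_B.$$
Since $\sum_By_i$ is an integer, $|u_B|\ge\beta_B/4$. The restriction of $u$ to a part of level $r$ therefore has Euclidean norm at least $\varepsilon/(4r)$.

Apply Lemma 5 to the restrictions of $u$ to the $r$ parts of $S$, and add the inequalities. For some $k$,
$$\sum_{\text{parts }Q\text{ of }S}\Big|\sum_{B\in Q}s_B^ku_B\Big|\ge\varepsilon/8.$$
Choosing the sign of each part, we find a point $c\in C$ with
$$\gamma(c,y)=\frac14\Big(U_S+\sum_{B\in S}s_Bu_B\Big)\ge\frac14\Big(U_S+\frac\varepsilon8\Big).$$
If $U_S\ge-\varepsilon/16$ for some $S\in\mathcal S$, this is at least $\varepsilon/64$. Otherwise
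$$\gamma(c^0,y)=-\sum_{S\in\mathcal S}\pi_SU_S\ge\varepsilon/16.\qquad∎$$

Lemma 5 is the only nonconstructive step of this proof. It can be avoided if a gain of order $\|a\|_2$ suffices.

**Algorithm 1**

- Set $N=n+1$ and $t=\|a\|_2/2$. Compute the levels and replace each $r_i$ by $\min\{r_i,1\}$.
- Build $C$ as in Theorem 6. In Step 4, for a packet of $m$ blocks, use the rows of a Sylvester–Hadamard matrix of order in $[m,2m)$, restricted to $m$ columns.
- Evaluate $f$ at the points $(p+c)/2$, $c\in C$.
- Return the least of these values minus $P-2^{-26}\|a\|_2$.

*Proof of validity.* The proof of Property 1 applies to the truncated levels, so no set $F$ satisfies (2) and (3) for this $t$. The proof of Theorem 6 uses only this fact and the inequality $e^{r_i-1}m_i\le N$ at positive levels. It does not use the maximality of $r_i$. Each complete packet in Step 4 now has one part, and orthogonality gives $\max_k|\langle s^k,u\rangle|\ge\|u\|_2$, which suffices. Lemmas 1 and 2 conclude. ∎

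The algorithm takes $O(n^2)$ operations on real numbers, counting a rounding to an integer or to a power of two as one operation.

## 4 Optimality of these enclosures

### 4.1 A one-sided rounding lemma

A coordinate is *fractional* if it lies in $(0,1)$. We use the partial coloring theorem of Lovett and Meka [7, Theorem 4] in the following form, obtained by rescaling the cube and letting their approximation parameter tend to zero.

*Let $x\in[0,1]^m$, let $v_j$ be finitely many vectors, and let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le m/16$. Then some $x'\in[0,1]^m$ has at most $m/2$ fractional coordinates and satisfies $|\langle v_j,x'-x\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.*

We combine it with a shift of the point before rounding, an idea familiar from randomized rounding [10].

**Lemma 7.** *Let $A$ be a nonnegative matrix with rows $A_1,\dots,A_N$. Let $a_i>0$ and $\sigma>0$ satisfy $a_iA_{ki}\le\sigma^2$ for all $k,i$. If a point $x$ of the unit cube has at most $s$ fractional coordinates, there is a vertex $y$ such that*
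$$\max\Big\{\langle a,y-x\rangle,\ \max_k\langle A_k,x-y\rangle\Big\}\le K_0\,\sigma\,(N\min\{s,N\})^{1/4},$$
*where $K_0$ is an absolute constant.*

*Proof.* The case $s=0$ is trivial. While more than $N+1$ coordinates are fractional, move them in a direction orthogonal to $a$ and to all the $A_k$ until one reaches $0$ or $1$. We may thus assume $s\le N+1\le2N$.

Suppose that exactly $s\ge64$ coordinates are fractional. Put
$$\lambda=4\sqrt{\ln(64N/s)},\qquad\theta=\lambda/(\sigma\sqrt s).$$
Replace each fractional $x_i$ by $\min\{1,x_i+\theta\sigma^2/a_i\}$, and let $V$ be the set of coordinates still fractional. This increases $\langle a,x\rangle$ by at most $\lambda\sigma\sqrt s$. It increases $\langle A_k,x\rangle$ by at least $\theta b_k^2$, where $b_k=\|A_k|_V\|_2$.

If $|V|>s/2$, apply the partial coloring theorem on $V$, with threshold $0$ for $a$ and $\lambda$ for each $A_k$. This is allowed because $1+s/64\le|V|/16$.

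In either case at most $s/2$ fractional coordinates remain, and the net decrease of $\langle A_k,x\rangle$ is at most
$$\lambda b_k-\theta b_k^2\le\lambda^2/(4\theta)=\lambda\sigma\sqrt s/4.$$
Repeat this step. Since $\lambda\sqrt s=O((Ns)^{1/4})$, the losses are bounded by a geometric series of the required size.

When fewer than $64$ fractional coordinates remain, round $x_i$ up if $a_i\le\sigma$. Otherwise all $A_{ki}\le\sigma$, and we round it down. This loses at most $64\sigma$. ∎

### 4.2 The limit on the gain

**Theorem 8.** *There is an absolute constant $K$ such that, if $t$ is blocking, then $\Delta(C)\le Kt$ for every nonempty set $C\subset X$ of at most $N$ points.*

The proof uses a potential with a remaining-variance term and a trace argument. Both devices are taken from algorithmic discrepancy theory; see [1] and the references there.

*Proof.* Assume $t=1$, and let $F$ satisfy (2) and (3). Write $C=\{c^1,\dots,c^N\}$, with repetitions if necessary. By continuity we may assume all $c_i^k>0$. We must find a vertex $y$ for which all the numbers
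$$\gamma(c^k,y)=\sum_iw_ic_i^k(p_i-y_i)+\sum_ia_i(y_i-p_i)\tag{10}$$
are bounded above by an absolute constant. Disjoint groups of coordinates can be treated separately.

*Step 1: three simple groups.* A coordinate of level $0$ satisfies $a_i<2/N$ or $a_iw_i<2/N$.

On those of the first kind, start from $p$ and reduce to at most $N+1$ fractional coordinates as in Lemma 7, keeping both sums in (10) equal to zero. Then round up. The first sum becomes nonpositive, and the second is at most $2(N+1)/N\le3$.

On the other coordinates of level $0$, apply Lemma 7 with $x=p$, $A_{ki}=w_ic_i^k$ and $\sigma^2=2/N$. Both sums are at most $\sqrt2K_0$.

The coordinates $i\notin F$ with $r_ia_i\ge1/4$ satisfy $\sum a_i\le4$, by (3). Setting $y_i=0$ on them contributes at most $4$.

*Step 2: a potential for the other coordinates.* From now on, all vectors and sums are restricted to $F\cup J$, where
$$J=\{i\notin F:0<r_ia_i<1/4\}.$$
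Put $q_i=p_i$ on $F$ and $q_i=p_i+r_ia_i$ on $J$. Define
$$x^0=2q-p,\qquad A_{ki}=a_ic_i^k/q_i>0.$$
The point $x^0$ lies in the unit cube, $x^0\ge q$, and $\langle a,x^0-p\rangle\le2$ by (3). Moreover,
$$A_{ki}q_i\le a_i,\qquad\max\{a_i,A_{ki}\}\le1/r_i,\qquad a_iA_{ki}\le2/m_i\le e^{2r_i}/N.\tag{11}$$
For the last chain, use $m_i=(a_i+p_i)/a_i^2$ and $q_i\ge(a_i+p_i)/2$, which holds on $F$ because $w_i\le1$ there. Then use $e^{2r_i-1}m_i>N$, which follows from the maximality of $r_i$.

Let $\rho$ run over $1,2,4,\dots$ up to the highest level. Put $u_{\rho ki}=\rho A_{ki}/8$ if $r_i\ge\rho$, and $u_{\rho ki}=0$ otherwise. Thus $0\le u_{\rho ki}\le1/8$. Define
$$D_{\rho k}(x)=\sum_{r_i\ge\rho}A_{ki}(q_i-x_i),$$
$$\varphi_{\rho k}(x)=-\rho+\sum_i\big[u_{\rho ki}(q_i-x_i)+4u_{\rho ki}^2x_i(1-x_i)\big],\qquad\Psi(x)=\sum_{\rho,k}e^{\varphi_{\rho k}(x)}.$$

Consider the bracket at $x^0$ for a coordinate with $r_i\ge\rho$, writing $u=u_{\rho ki}$. If $i\in J$, then $x_i^0\le2q_i$, so the bracket is at most
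$$u(-r_ia_i+8uq_i)\le ua_i(\rho-r_i)\le0.$$
If $i\in F$, it is at most $\rho^2a_iw_i/16$. By (2), $\sum_{i\in F,\,r_i\ge\rho}a_iw_i\le2/\rho$. Hence $\varphi_{\rho k}(x^0)\le-7\rho/8$, and $\Psi(x^0)\le N$.

*Step 3: descent through the levels.* Starting from $x^0$, treat the powers of two $r$ from the highest level down to $1$. Stage $r$ changes only coordinates of level $r$. We claim that it can end with
$$\Psi(x)\le N,\qquad\langle a,x\rangle=\langle a,x^0\rangle,\qquad D_{rk}(x)\le88\quad(1\le k\le N).\tag{12}$$
These conditions already hold at the start of the stage, by induction and because the terms of level $r$ in $D_{rk}$ are then nonpositive. Minimize $\Psi$ over the coordinates of level $r$, in the unit cube, subject to the linear conditions in (12). A minimizer $x$ exists by compactness and satisfies (12).

Let $T$ be the number of indices $k$ with $D_{rk}(x)=88$. Each has $\varphi_{rk}(x)\ge10r$, so
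$$T\le Ne^{-10r}.$$

Let $s$ be the number of fractional coordinates of level $r$. The directions supported on them which preserve $\langle a,x\rangle$ and the $T$ equalities form a space $W$ of dimension at least $s-T-1$. Small moves of either sign along $W$ are feasible. So the second derivative of $\Psi$ is nonnegative on $W$.

Restrict to these $s$ coordinates, and define the matrices
$$Z=\sum_{\rho,k}e^{\varphi_{\rho k}}\nabla\varphi_{\rho k}\nabla\varphi_{\rho k}^{\mathsf T},\qquad\Lambda=\operatorname{diag}\Big(\sum_{\rho,k}e^{\varphi_{\rho k}}u_{\rho ki}^2\Big)_i.$$
The matrix $\Lambda$ is positive definite, and the Hessian of $\Psi$ is $Z-8\Lambda$. Since $|\partial_i\varphi_{\rho k}|\le2u_{\rho ki}$, the positive semidefinite matrix $\Lambda^{-1/2}Z\Lambda^{-1/2}$ has trace at most $4s$. It has at least $\dim W$ eigenvalues greater than or equal to $8$. Therefore $8(s-T-1)\le4s$, that is,
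$$s\le2T+2.$$

*Step 4: final rounding.* After the last stage, round each level $r$ separately, with $s$ and $T$ as found at stage $r$.

If $T=0$, round up its at most two fractional coordinates. No $D_{1k}$ increases, and by (11) $\langle a,x\rangle$ increases by at most $2/r$.

If $T\ge1$, then $s\le4Ne^{-10r}$. Apply Lemma 7 with $\sigma=e^r/\sqrt N$, as (11) permits. Each $D_{1k}$, and also $\langle a,x\rangle$, increases by at most $\sqrt2K_0e^{-3r/2}$.

Both bounds are summable over $r=1,2,4,\dots$. The resulting vertex $y$ therefore has $\langle a,y-p\rangle$ and all $D_{1k}(y)$ bounded above by an absolute constant. Finally, $q_i\ge p_i$ gives
$$w_ic_i^k(p_i-y_i)=a_ic_i^k(1-y_i/p_i)\le A_{ki}(q_i-y_i).$$
This bounds both sums in (10). ∎

*Remark.* The function used in Lemma 1 vanishes near the evaluated points. So Theorem 4(ii) remains true for smooth functions when each evaluation also returns derivatives of all orders.

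## 5 Example

We write $\asymp$ for equality up to absolute constant factors. Suppose that all $a_i$ equal $a$ and all $p_i$ equal $p$. Put
$$\tau=\min\{N,\sqrt{N/p}\},\qquad\nu=\min\{n,\tau^2\}.$$
Then, for $N\ge2$,
$$P-E_N\asymp a\,\min\Big\{n,\ \sqrt{\nu\ln(e\tau^2/\nu)}\Big\}.\tag{13}$$

To see this, take $a=1$. All coordinates have the same level $r(t)$, which is nonincreasing in $t$. The inequality $n\min\{t,r(t)\}\le t^2$ makes $t$ blocking, with $F=\emptyset$. Conversely, if $t$ is blocking, then (2), (3) and $w_i\ge2$ show that $3t/2$ satisfies this inequality. Hence
$$\Phi_N\asymp\min\{n,t_1\},\qquad t_1=\inf\{t:nr(t)\le t^2\}.$$
Now $m_i=t+pt^2$ lies in $[N,2N]$ at $t=\tau$. It follows that $r(t)=0$ for $t>\tau$, and
$$r(t)\le1+2\ln\frac\tau t\quad(t\le\tau),\qquad r(t)\ge\frac12\Big(1+\ln\frac\tau{2t}\Big)\quad(t\le\tau/2).$$
These estimates give $t_1\asymp\sqrt{\nu\ln(e\tau^2/\nu)}$, and Theorem 4 gives (13).

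With the budget of the admissible simplex, (13) becomes
$$P-E_{n+1}\asymp a\sqrt{n\,\ln\min\{n+1,1/p\}}.$$
The best gain is thus of order $a\sqrt n$ for symmetric enclosures, and of order $a\sqrt{n\ln(n+1)}$ when $p\le1/(n+1)$. Since $P\asymp an$, formula (13) also shows that, in this example, removing a fixed fraction of the error requires a number of evaluations exponential in $n$.

## 6 Conclusion

No choice of vertices reduces the worst-case error of the admissible simplex. Suitable interior points always do, with no more evaluations. For every budget $N\ge2$, the largest possible reduction has order $\Phi_N$, uniformly in the dimension, the box and the gradient enclosure. The maximum of the two bounds uses at most $N+n+1$ evaluations, keeps the new guarantee, and is never below the bound of [9].

The constants in the general theorem are far too crude for numerical use, and we make no claim about running times in Branch and Bound algorithms. Finding the sharp constants remains open.

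## References

1. N. BANSAL, A. LADDHA, S. S. VEMPALA, *A Unified Approach to Discrepancy Minimization*, arXiv:2205.01023 (2022).
2. E. BAUMANN, *Optimal Centered Forms*, BIT 28, 80–87 (1988).
3. P. HANSEN, J.-L. LAGOUANELLE, F. MESSINE, *Comparison between Baumann and Admissible Simplex Forms in Interval Analysis*, Journal of Global Optimization 37, 215–228 (2007).
4. M. JABER, V. M. KUMAR, *Covering $\mathbb F_2^n$ with Hamming Balls*, arXiv:2606.07918 (2026).
5. B. S. KASHIN, *Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions*, Mathematics of the USSR-Izvestiya 11, 317–333 (1977).
6. M. LEDOUX, M. TALAGRAND, *Probability in Banach Spaces*, Springer (1991).
7. S. LOVETT, R. MEKA, *Constructive Discrepancy Minimization by Walking on the Edges*, arXiv:1203.5747 (2012).
8. P. MANURANGSI, R. MEKA, *Tight Lower Bound for Multicolor Discrepancy*, arXiv:2504.18489 (2025).
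9. F. MESSINE, J.-L. LAGOUANELLE, *Enclosure Methods for Multivariate Differentiable Functions and Application to Global Optimization*, Journal of Universal Computer Science 4, 589–603 (1998).
10. P. RAGHAVAN, C. D. THOMPSON, *Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs*, Combinatorica 7, 365–374 (1987).
11. J. SPENCER, *Six Standard Deviations Suffice*, Transactions of the American Mathematical Society 289, 679–706 (1985).
12. A. G. SUKHAREV, *Optimal Strategies of the Search for an Extremum*, USSR Computational Mathematics and Mathematical Physics 11(4), 119–137 (1971).
13. S. J. SZAREK, *On the Best Constants in the Khinchin Inequality*, Studia Mathematica 58, 197–208 (1976).
14. T. VINKÓ, J.-L. LAGOUANELLE, T. CSENDES, *A New Inclusion Function for Optimization: Kite – The One Dimensional Case*, Journal of Global Optimization 30, 435–456 (2004).
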